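# How Hard Can Augmentations Be? Near-Optimal Label Recovery with Rényi Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard augmentations often destroy the label of a view while leaving nuisance features shared between views. We show that Rényi contrastive learning can recover the labels even when almost every positive pair is false.

Consider $N$ balanced classes, each with a constant spectral gap. Suppose that a positive pair preserves the label with probability $a$, and that the false pairs satisfy a small-set expansion condition with parameter $\Lambda$. For suitable hyperparameters, every near-maximizer of the Rényi objective classifies accurately from one labeled example per class once $a\gg\Lambda\sqrt{\log N}$.

In a product model with any i.i.d. nuisance source of maximal correlation $\rho\in(0,1)$, this threshold is optimal up to the factor $\sqrt{\log N}$, among all objectives that depend only on the law of the embedded pair and allow unrestricted encoders. For Gaussian nuisance it is optimal up to a constant, and equals $N^{-(1-\rho)/(1+\rho)}(\log N)^{-\rho/(1+\rho)}$. In the same model, InfoNCE prefers the nuisance unless $a$ is at least $\rho$. For orders in $(1,2]$ and Gaussian or binary nuisance with $\rho\le1/3$, we also prove a sharp all-or-nothing transition at low temperature. The results concern objective values, not training dynamics.

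## 1 Introduction

Contrastive learning trains an encoder to recognize two augmented views of the same input. Stronger augmentations remove more irrelevant information, but they also produce *false positives*, such as two crops that show different objects and share only a texture. Lee and Shin [1] proposed RényiCL for this situation. Its gradient gives more weight to positive pairs that are already similar. They argued from this, and from experiments, that it keeps useful features and discards nuisance.

The gradient formula does not determine which features win, because an encoder can create easy positives out of the nuisance too. We therefore ask how rarely the label may survive augmentation before it is lost, and whether the divergence changes this limit.

Our main result is a downstream guarantee that allows the label to survive with polynomially small probability. It needs balanced, internally well-connected classes, but no generative model. False positives may have any structure, provided they seldom stay inside a set as small as a class.

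We then compare objectives in a product model of labels and nuisance. For Gaussian nuisance with correlation $\rho$, the requirements on the label-preserving probability $a$ are as follows.

| Objective | Condition on $a$ |
|---|---|
| CPC (InfoNCE) and MLCPC, any temperature | $a\ge\rho$ is necessary |
| RényiCL of order $2$, if $\rho\le\sqrt2-1$ | $a\gg N^{-(1-\rho)/2}$ suffices |
| RényiCL of order $\Theta(\log N)$ | $a\gg N^{-\frac{1-\rho}{1+\rho}}(\log N)^{-\frac{\rho}{1+\rho}}$ suffices |
| Any function of the law of the embedded pair | $a\gtrsim N^{-\frac{1-\rho}{1+\rho}}(\log N)^{-\frac{\rho}{1+\rho}}$ is necessary |

Here "necessary" means that otherwise encoders independent of the label approach the optimal value, with encoders and dimension unrestricted.

## 2 Related Works

Arora et al. [4] proved downstream guarantees when positives share a latent class. The closest result to ours is that of HaoChen et al. [5] for the spectral contrastive loss. Up to logarithms, their error bound is the probability that augmentation changes the label, divided by a squared conductance. Chen et al. [6] also study this labeling error. The bound of [5] allows more general class structure than ours, but is vacuous when most pairs change the label.

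Nakada et al. [7] and Pareek et al. [8] allow a small fraction of correct pairs, for linear encoders and independent mismatched pairs. Robust contrastive losses were proposed by Chuang et al. [9] and by Sasaki et al. [11], the latter building on the robust divergence of Fujisawa and Eguchi [10]. In our setting, false pairs can carry a competing signal that is far more strongly correlated than the label.

Competition between features was documented by Chen et al. [12]. Our result on InfoNCE is a short refinement of the maximal-correlation bound on alignment of Betser et al. [13]. Saunshi et al. [14] constructed useless loss minimizers when augmentations are nearly disjoint. Our impossibility result uses a different mechanism, related to the extraction of common random bits by Bogdanov and Mossel [15], where the exponent $(1-\rho)/(1+\rho)$ also appears.

The proofs use positive random features [16], a level-set rounding in the spirit of ball carving [17], and a moment computation familiar from Gaussian multiplicative chaos [18].

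## 3 Preliminaries

### 3.1 Views and labels

A positive pair $(V,V')\sim P$ consists of two views that are conditionally i.i.d. given an input. Let $\mu$ be their marginal and let $Q=\mu\otimes\mu$ be the law of a negative pair. Each view has a label $y(V)\in[N]$, uniformly distributed under $\mu$. Write $Y=y(V)$, $Y'=y(V')$ and
$$a=P(Y=Y').$$

**Assumption 3.1.** There are $\kappa\in(0,1]$ and $\Lambda\ge0$ with the following properties.

**(A1) Classes are connected.** For all $f\in L^2(\mu)$,
$$\tfrac12\,\mathbb E_P\big[(f(V)-f(V'))^2\mid Y=Y'\big]\ge\kappa\,\mathbb E_\mu\big[\operatorname{Var}(f\mid Y)\big].$$

**(A2) False positives leave small sets.** There is a set $E$ of pairs with $P(E)\le\Lambda$ such that, for every measurable set $A$ of views,
$$P\big(V,V'\in A,\ Y\ne Y',\ (V,V')\notin E\big)\le\Lambda\big(\mu(A)+N\mu(A)^2\big).$$

Condition (A2) always holds with $\Lambda=1-a$, but much smaller values are possible. For example, if $P\le LQ$ on $\{Y\ne Y'\}$, it holds with $\Lambda=L/N$.

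An *encoder* is a measurable map $g$ from views to the unit sphere of $\mathbb R^d$. We write $s=\langle g(V),g(V')\rangle$ and evaluate $g$ in two ways.

- Draw one labeled view $V_j\sim\mu(\cdot\mid Y=j)$ per class, and classify a fresh view by the linear rule $\arg\max_j\langle g(V),g(V_j)\rangle$. Let $\mathrm{Err}(g)$ be the error probability, averaged over the labeled views.
- Let $\mathcal V(g)=\mathbb E\|g(V)-\mathbb E[g\mid Y]\|^2\in[0,1]$ be the within-class variance.

### 3.2 The Rényi objective

Fix an order $\gamma>1$, a temperature $\tau>0$ and a skew parameter $\alpha\in[0,1)$. Put
$$\lambda=\gamma/\tau,\qquad t=(\gamma-1)/\tau,\qquad r=t/\lambda=1-1/\gamma.$$
The RMLCPC objective of [1] with the cosine critic is
$$\mathcal I(g)=\frac1{\gamma-1}\log\mathbb E_Pe^{ts}-\frac1\gamma\log\big(\alpha\,\mathbb E_Pe^{\lambda s}+(1-\alpha)\,\mathbb E_Qe^{\lambda s}\big).$$
A sequence of encoders is *asymptotically optimal* if $(\gamma-1)(\sup\mathcal I-\mathcal I(g))\to0$. The supremum is over encoders of the same dimension. Throughout, $C$ denotes an absolute constant.

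### 3.3 The product model

To compare objectives, let $V=(Y,X,U)$, with three independent components.

- The label $Y'$ copies $Y$ with probability $b$ and is otherwise drawn independently. Thus $a=b+(1-b)/N$.
- The nuisance is $X=(X_1,X_2,\dots)$. The pairs $(X_i,X_i')$ are i.i.d. copies of an arbitrary conditionally i.i.d. pair with maximal correlation
$$\rho=\sup\{\mathbb E\,\psi(X_1)\psi(X_1'):\mathbb E\psi=0,\ \mathbb E\psi^2=1\}\in(0,1).$$
- The private noises $U,U'$ are independent and uniform on $[0,1]$.

Since encoders are unrestricted, this also covers any invertible mixing of the components. The nuisance is *Gaussian* if $(X_i,X_i')$ are jointly standard Gaussian with correlation $\rho$. It is *binary* if they are uniform signs with correlation $\rho$.

Define
$$\Lambda_N=\sup\Big\{\frac{\mathbb E f(X)f(X')}{\mathbb E f(X)}:\ 0\le f\le1,\ 0<\mathbb Ef\le\frac1N\Big\},\qquad\theta=\frac{1-\rho}{1+\rho}.$$
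Assumption 3.1 holds with $\kappa=1-\rho$ and $\Lambda=\Lambda_N$ (Appendix A.4).

## 4 Label Recovery under Hard Augmentations

### 4.1 Challenges for concave objectives

Call an objective *concave* if it has the form $\mathcal L(g)=\mathbb E\,\ell(s_1^+,\dots,s_n^+;s_1^-,\dots,s_k^-)$ with the following properties.

- Each $s_i^+$ is the similarity of a pair with law $P$, and each $s_j^-$ is that of a pair with law $Q$. The pairs may be dependent.
- The function $\ell:\mathbb R^{n+k}\to\mathbb R$ is concave and invariant under a common shift of its arguments.
- The function $F(u)=\ell(u,\dots,u;0,\dots,0)$ is strictly increasing.

CPC [2], MLCPC [3] and their skew versions are concave at every temperature and batch size.

**Theorem 4.1.** *In the product model with $b<\rho$, every concave objective satisfies*
$$\mathcal L(g)\le F\big(b+(\rho-b)\mathcal V(g)\big).$$
*Its supremum over all encoders and dimensions is $F(\rho)$, and is approached by functions of $X$ alone. Every maximizing sequence has $\mathcal V(g)\to1$.*

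The proof is in Appendix A.1. Along a maximizing sequence, the label explains a vanishing share of the representation. The Rényi objective escapes this theorem because its positive term is convex in the similarities.

### 4.2 RényiCL recovers the labels

Let $g_y$ be the label code of Lemma A.1, which assigns a fixed unit vector to each class.

**Theorem 4.2.** *Suppose Assumption 3.1 holds. Fix $\tau>0$ and set $\gamma=\tau\log(\kappa N/4)$. Assume $\gamma\ge\max\{2,4\tau\}$ and $d\ge\log^2N$. If $\delta\ge0$ and $\mathcal I(g)\ge\mathcal I(g_y)-\delta/(\gamma-1)$, then*
$$\mathrm{Err}(g)+\mathcal V(g)\le C\left[\frac{e^{1/\tau}}{\kappa^2}\cdot\frac{\Lambda\sqrt{\log N}}{a}+\alpha aN+\frac1\kappa\Big(\delta+\frac{\log^2N}{d}+\frac{\log N}{N}\Big)\right].$$

The proof is in Appendix A.2, and we sketch it here. Up to a factor $O(\sqrt t)$, the kernel $e^{t(s-1)}$ is a mixture of indicators of sets $A\times A$. The negative term of the objective penalizes large sets, and (A2) limits what false pairs can contribute on small ones. An encoder can therefore match the label code only by aligning almost all true pairs. Condition (A1) then makes it nearly constant on each class.

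The false-positive rate $1-a$ does not appear in the bound. Its place is taken by $\Lambda/a$. The conclusion gives both sufficiency (small error) and minimality (small within-class variance), and it applies to any architecture that can represent $g_y$.

The guarantee also holds for finite samples. Let $\hat{\mathcal I}$ be computed from $n$ i.i.d. positive pairs, using all $n(n-1)$ in-batch negatives.

**Proposition 4.3.** *In the setting of Theorem 4.2, let $\mathcal G$ be a finite class containing $g_y$, and let $\varepsilon,\xi\in(0,1/2]$. If $n\ge CN\varepsilon^{-2}\log(|\mathcal G|/\xi)$, then with probability at least $1-\xi$ every maximizer of $\hat{\mathcal I}$ over $\mathcal G$ satisfies the bound with $\delta=8\varepsilon$.*

The proof is in Appendix A.3. This sample size does not depend on $a$.

### 4.3 The limit for all joint-embedding objectives

**Theorem 4.4.** *Consider the product model with any fixed nuisance source.*

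1. *Suppose $N\ge4$ and $a<\Lambda_N/16$. For every measurable map $g$ of the views, there is a map $\tilde g$ depending only on $(X,U)$ such that $(\tilde g(V),\tilde g(V'))$ and $(g(V),g(V'))$ have the same law.*
2. *Fix $\tau$ and let $N\to\infty$, with $\gamma=\tau\log((1-\rho)N/4)$, $\alpha N\to0$ and $d/\log^2N\to\infty$. If $a/(\Lambda_N\sqrt{\log N})\to\infty$, then asymptotically optimal encoders have $\mathrm{Err}(g)+\mathcal V(g)\to0$.*
3. *For Gaussian nuisance, $a/\Lambda_N\to\infty$ suffices in part 2, and $\Lambda_N\asymp_\rho N^{-\theta}(\log N)^{-\rho/(1+\rho)}$.*

The proof is in Appendix A.4. Part 1 applies to every loss computed from the embeddings of i.i.d. pairs, whether or not it uses negatives. Below the threshold, each encoder has a counterpart with the same expected loss and chance-level accuracy.

## 5 Rényi Contrastive Learning at a Fixed Order

The ImageNet experiments of [1] use $\gamma=2$. For moderate orders, we can compute exactly how much any nonlinear encoder can gain from the nuisance.

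**Theorem 5.1.** *Consider the product model with Gaussian or binary nuisance. Fix $\gamma$ such that $(1+\rho)^2(1-1/\gamma)\le1$.*

1. *If $b=\alpha=0$, the supremum of $\mathcal I$ over all encoders and dimensions is exactly $\rho/\tau$.*
2. *Let $N\to\infty$, with $\tau=\gamma/\log((1-\rho)N/4)$, $\alpha N\to0$ and $d/\log^2N\to\infty$. If $aN^{(1-\rho)(1-1/\gamma)}\to\infty$, then asymptotically optimal encoders have $\mathrm{Err}(g)+\mathcal V(g)\to0$.*

The proof is in Appendix A.5. In this range, raising the order leaves the value of the nuisance unchanged. When $N\gg e^\lambda$ and $\alpha=0$, it raises the value of the label from about $a/\tau$ to at least about $1/\tau-\log(1/a)/(\gamma-1)$. The next theorem shows that the representation switches abruptly where these values cross.

**Theorem 5.2.** *Consider the product model with Gaussian or binary nuisance. Fix $\gamma\in(1,2]$, $\rho\in(0,1/3]$ and $\omega>0$. Let $\tau\to0$, with*
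$$b=\omega\,e^{-(\gamma-1)(1-\rho)/\tau},\qquad e^\lambda/N\to0,\qquad\alpha e^\lambda\to0,\qquad d/\lambda^2\to\infty.$$
*Then*
$$\sup_g\mathcal I(g)=\frac\rho\tau+\frac{\log\max\{\omega,1\}}{\gamma-1}+o(1).$$
*Asymptotically optimal encoders have $\mathcal V(g)\to0$ if $\omega>1$, and $\mathcal V(g)\to1$ if $\omega<1$. In both cases $s\to0$ in probability on negative pairs.*

The proof is in Appendix A.6. Its main step shows that no encoder can collect both rewards, even by using labels on some views and nuisance on others.

## 6 Conclusion and Discussion

The choice of divergence changes which features a contrastive objective selects. In the product model, concave objectives compare the label with the most correlated nuisance feature. The Rényi objective of logarithmic order compares it with the most stable *small set* of nuisance values. Up to a factor $\sqrt{\log N}$, no objective based on the law of the embedded pair can avoid that comparison.

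**Limitations and future works.** We do not show that gradient descent reaches the required objective value. The classes are balanced, and the hyperparameters depend on $N$ and $\kappa$. The impossibility result concerns two views and unrestricted encoders, so inductive bias or additional views may circumvent it. Whether the factor $\sqrt{\log N}$ can be removed for general nuisance remains open.

## A Proofs

For an encoder $g$, put
$$K_t=e^{t(s-1)},\qquad D=\mathbb E_Qe^{\lambda s},\qquad J(g)=e^{(\gamma-1)\mathcal I(g)}.$$
For $W\sim\mathcal N(0,I_d)$, define $\varphi_W(v)=\exp(\sqrt t\langle W,g(v)\rangle-t)$. Then
$$K_t=\mathbb E_W[\varphi_W(V)\varphi_W(V')].\tag{1}$$
Conditional independence of the views and (1) give $\mathbb E_Pe^{us}\ge\mathbb E_Qe^{us}$ for all $u\ge0$. Also $\mathbb E_Qe^{us}\ge1$, because $\mathbb E_Qs=\|\mathbb Eg\|^2\ge0$. With Jensen's inequality, we obtain
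$$J(g)\le D^{-r}\,\mathbb E_Pe^{ts},\qquad1\le\mathbb E_Qe^{ts}\le D^r.\tag{2}$$

In the product model, write $P=bP_1+(1-b)P_0$, where the labels are equal under $P_1$ and independent under $P_0$. We use three known facts. They extend to infinitely many coordinates by martingale approximation.

- **Tensorization** [19]. If $\mathbb Ef(X)=0$, then $\mathbb Ef(X)f(X')\le\rho\,\mathbb Ef^2$.
- **Hypercontractivity** [20]. For Gaussian or binary nuisance, $\mathbb Ef(X)f(X')\le\|f\|_{1+\rho}^2$. By conditional Jensen, this also holds for functions of a whole view under $P_0$, and within each class under $P_1$.
- **Borell's inequality** [20, 21]. For Gaussian nuisance and $0\le f\le1$ with mean $\beta$, we have $\mathbb Ef(X)f(X')\le\Gamma(\beta)$, where $\Gamma(\beta)$ is the value for the indicator of a half-space. Moreover, $\Gamma(\beta)\asymp_\rho\beta^{1+\theta}(\log(e/\beta))^{-\rho/(1+\rho)}$ on $(0,1]$.

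### A.1 Proof of Theorem 4.1

The conditional expectation operator of $P$ is the tensor product of those of the three components. It preserves the mean-zero functions of $X$ and has norm at most $\rho$ there. On the orthogonal complement of all functions of $X$, it has norm at most $b$.

Let $\sigma^2=\mathbb E\|\mathbb E[g\mid X]-\mathbb Eg\|^2$. Since $X$ and $Y$ are independent, $\sigma^2\le\mathcal V(g)$. Hence
$$\mathbb E_Ps-\mathbb E_Qs\le\rho\sigma^2+b(1-\sigma^2)\le b+(\rho-b)\mathcal V(g).\tag{3}$$
Jensen's inequality and shift invariance give $\mathcal L(g)\le F(\mathbb E_Ps-\mathbb E_Qs)$. This proves the upper bound.

Take $\psi$ with mean zero and variance one, and let $g$ be the normalization of $(\psi(X_1),\dots,\psi(X_d))$. As $d\to\infty$, positive similarities tend to $\mathbb E\psi(X_1)\psi(X_1')$ and negative similarities tend to zero. Bounded convergence and optimization over $\psi$ show that the supremum is $F(\rho)$. The last claim follows because $F$ is strictly increasing. ∎

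### A.2 Proof of Theorem 4.2

Put $m=e^\lambda/N$ and $\zeta=\alpha ae^\lambda+\lambda^2/d$.

**Lemma A.1.** *If $d\ge\lambda^2$, there is an encoder $g_y$, depending only on the label, with $J(g_y)\ge ae^t(1+m+\zeta)^{-r}$.*

*Proof.* Assign independent uniform vectors $w_j\in\{\pm d^{-1/2}\}^d$ to the classes. Every assignment gives $\mathbb E_Pe^{ts}\ge ae^t$. For $j\ne k$,
$$\mathbb E e^{\lambda\langle w_j,w_k\rangle}\le e^{\lambda^2/(2d)}\le1+\lambda^2/d.$$
So the average of $\alpha\mathbb E_Pe^{\lambda s}+(1-\alpha)\mathbb E_Qe^{\lambda s}$ over assignments is at most $1+m+\zeta$. Choose an assignment that meets this bound. ∎

**Lemma A.2.** *Under (A2), every encoder satisfies*
$$\mathbb E_P[K_t;\,Y\ne Y']\le C(1+\sqrt t)\,\Lambda\,(1+N\,\mathbb E_QK_t).$$

*Proof.* As a function of $W$, $\varphi_W(v)^2$ is the density of $\mathcal N(2\sqrt t\,g(v),I)$ with respect to $\mathcal N(0,I)$. Let $u=\sqrt t\,\|g(V)-g(V')\|\le2\sqrt t$, and let $\bar\Phi$ be the standard normal tail. The overlap of the two Gaussians is
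$$\tilde K:=\mathbb E_W\min\{\varphi_W(V)^2,\varphi_W(V')^2\}=2\bar\Phi(u).$$
Since $K_t=e^{-u^2/2}$, the standard tail bounds give
$$\tilde K\le K_t\le\sqrt{\pi/2}\,(1+u)\tilde K.$$

With $A_{W,h}=\{v:\varphi_W(v)^2>h\}$, we have
$$\tilde K=\mathbb E_W\int_0^\infty\mathbf 1\{V,V'\in A_{W,h}\}\,dh.$$
Apply (A2) to each $A_{W,h}$ and integrate. The integrals of $\mu(A_{W,h})$ and $\mu(A_{W,h})^2$ are $1$ and $\mathbb E_Q\tilde K$. Therefore
$$\mathbb E_P[\tilde K;\,Y\ne Y',\,E^c]\le\Lambda(1+N\,\mathbb E_Q\tilde K).$$
Pairs in $E$ contribute at most $\Lambda$ to $\mathbb E_PK_t$. The comparison of the two kernels finishes the proof. ∎

**Lemma A.3.** *Assume (A1), $\lambda\ge4$, $m\le\kappa/4$ and $d\ge\lambda^2$. Suppose that $\delta,\eta\ge0$ and*
$$J(g)\ge e^{-\delta}J(g_y),\qquad\mathbb E_P[K_t;\,Y\ne Y']\le\eta\,aD^r.$$
*Then*
$$\mathrm{Err}(g)+\mathcal V(g)\le\frac Cm\Big(\frac{\delta+\eta}r+\zeta+\frac\lambda N\Big).$$

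*Proof.* Put $\varepsilon=2(\delta+2\eta)/r$ and $L=1+m+\zeta$. We may assume $\varepsilon\le1$ and $L\le2$, since otherwise the claim is trivial. Define
$$x=\mathbb E_P[K_t\mid Y=Y'],\qquad v=1-\mathbb E_Q[K_\lambda\mid Y=Y'].$$

*Upper bound on $D$.* By (2), $J(g)\le ae^t(xD^{-r}+\eta)$. Lemma A.1 then gives
$$xD^{-r}\ge L^{-r}(1-\delta-2\eta)\ge L^{-r}e^{-r\varepsilon}.$$
Apply (A1) to $\varphi_W$ and average over $W$. Bernoulli's inequality gives $1-K_\lambda\le(1-K_t)/r$, so
$$1-x\ge\kappa\,\mathbb E_Q[1-K_t\mid Y=Y']\ge\kappa rv.\tag{4}$$
Combining these bounds,
$$D\le Le^{\varepsilon-\kappa v}\le L(1+2\varepsilon)(1-\kappa v/2)\le L+4\varepsilon-\kappa v/2.$$

*Lower bound on $D$.* Let $\Psi(s)=e^{\lambda s}-1-\lambda s\ge0$ and $\chi=\mathbb E_Q[\Psi(s);\,Y\ne Y']$. Since $\mathbb E_Qs\ge0$ and $Q(Y=Y')=1/N$,
$$D\ge1+\mathbb E_Q\Psi(s)\ge1+m(1-v)-\frac{1+\lambda}N+\chi.$$
Comparing the two bounds and using $\kappa/2-m\ge m$ gives
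$$mv+\chi\le\zeta+4\varepsilon+\frac{1+\lambda}N.\tag{5}$$

*Classification.* An error requires either that the correct labeled example has similarity at most $1-1/\lambda$ to the test view, or that an incorrect one has larger similarity than this.

By Markov's inequality, the first event has probability at most $v/(1-e^{-1})\le2v$. For the second, note that $\Psi(1-1/\lambda)=e^{\lambda-1}-\lambda\ge e^\lambda/4$. Its probability is therefore at most
$$N\,Q(s>1-1/\lambda,\ Y\ne Y')\le4\chi/m.$$
Finally, $1-s\le3(1-K_\lambda)$ on $[-1,1]$, so $\mathcal V(g)=\mathbb E_Q[1-s\mid Y=Y']\le3v$. Now apply (5). ∎

In Theorem 4.2 we have $m=\kappa/4$, $r\ge1/2$, $4\le\lambda\le\log N$ and $Ne^{-t}=e^{1/\tau}/m$. By (2) and Lemma A.2, we can apply Lemma A.3 with
$$\eta=C\,\frac{e^{1/\tau}\Lambda\sqrt{\log N}}{ma}.$$
Since $\alpha ae^\lambda/m=\alpha aN$, the theorem follows. ∎

### A.3 Proof of Proposition 4.3

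The empirical objective contains three averages. Each has terms in $[0,e^\lambda]$ and mean at least one. The negative average is a U-statistic of order two, so it satisfies the Chernoff bounds for $\lfloor n/2\rfloor$ independent terms [22].

Each average thus has relative error above $\varepsilon$ with probability at most $2\exp(-\varepsilon^2\lfloor n/2\rfloor e^{-\lambda}/3)$. Since $e^\lambda\le N$, a union bound gives $(\gamma-1)|\hat{\mathcal I}-\mathcal I|\le4\varepsilon$ on $\mathcal G$ with probability at least $1-\xi$. Comparing the empirical maximizer with $g_y$ proves the claim. ∎

### A.4 Proof of Theorem 4.4

**Part 1.** We simulate the label pair from the nuisance. Choose $f$ with values in $[0,1]$ and mean $\beta\le1/N$, such that $\mathbb Ef(X)f(X')=R\beta$ with $R>16a$. Put $L=N\lfloor1/(N\beta)\rfloor$, so that $1/2\le L\beta\le1$.

Split $X$ into infinite subsequences $X^{(0)},\dots,X^{(L)}$. Assign $L/N$ of the blocks $1,\dots,L$ to each label. Split $U$ into a uniform variable $U^{(0)}$ and independent private coins.

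In each view, block $j\ge1$ *fires* with probability $f(X^{(j)})$. If exactly one block fires, let $\tilde Y$ be its label. Otherwise draw $\tilde Y$ uniformly.

A block fires in both views with probability $R\beta$. It fires in neither with probability at least $1-2\beta\ge16^{-\beta}$, as $\beta\le1/4$. Hence
$$\Pr(\tilde Y=\tilde Y')\ge R\,L\beta\,16^{-L\beta}\ge R/16>a.$$
Now resample each simulated label independently with a common probability. As this probability increases to one, the agreement probability moves continuously to $1/N\le a$. We can therefore make it exactly $a$.

The law of $(\tilde Y,\tilde Y')$ is invariant under permutations of the labels, so it is determined by its agreement probability. It thus equals the law of $(Y,Y')$. The simulated views $(\tilde Y,X^{(0)},U^{(0)})$ then have joint law $P$, and we take $\tilde g=g(\tilde Y,X^{(0)},U^{(0)})$.

**Part 2.** Tensorization within each class gives (A1) with $\kappa=1-\rho$.

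For (A2), let $f(x)=\mu(A\mid X=x)$ and $\beta=\mu(A)$. On false pairs $P\le P_0$, and $P_0(A\times A)=\mathbb Ef(X)f(X')$. If $\beta\le1/N$, this is at most $\Lambda_N\beta$. Otherwise, applying the definition of $\Lambda_N$ to $f/(N\beta)$ bounds it by $\Lambda_NN\beta^2$. So (A2) holds with $E=\varnothing$, and Theorem 4.2 applies.

**Part 3.** The estimate of $\Lambda_N$ follows from Borell's inequality. Let $c=\rho/(1+\rho)$ and $\epsilon=\min\{\theta,c\}$, and note that $1+\theta+c=2-c$. For $N\beta\ge1$ we have $\log(eN)\le N\beta\log(e/\beta)$. Consequently
$$\Gamma(\beta)\le C_\rho\frac{\Lambda_N}N\begin{cases}(N\beta)^{1+\epsilon},&N\beta\le1,\\(N\beta)^{2-\epsilon},&N\beta\ge1.\end{cases}$$

Let $\varphi\ge0$ be normalized by $\|\varphi\|_2^2+N\|\varphi\|_1^2=1/N$. Markov's inequality gives $N\mu(\varphi>u)\le\min\{u^{-1},u^{-2}\}$. The map $\varphi\mapsto(\mathbb E_{P_0}\varphi(V)\varphi(V'))^{1/2}$ is a seminorm, because the views are conditionally i.i.d. Writing $\varphi$ as an integral of its level sets gives
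$$\big(\mathbb E_{P_0}\varphi(V)\varphi(V')\big)^{1/2}\le\sqrt{C_\rho\Lambda_N/N}\Big(\int_0^1u^{-1+\epsilon/2}du+\int_1^\infty u^{-1-\epsilon}du\Big).$$
Both integrals are finite. By homogeneity, every $\varphi\ge0$ satisfies
$$\mathbb E_{P_0}\varphi(V)\varphi(V')\le C'_\rho\Lambda_N(\|\varphi\|_2^2+N\|\varphi\|_1^2).$$
Taking $\varphi=\varphi_W$ and averaging gives Lemma A.2 with $C'_\rho$ in place of $C(1+\sqrt t)$. Lemma A.3 completes the proof. ∎

### A.5 Proof of Theorem 5.1

Write $p=1+\rho$, so that $2/p=1+\theta$ and $p^2\theta=1-\rho^2$.

**Lemma A.4.** *For Gaussian or binary nuisance, every encoder, every set $H$ of views and every $t>0$,*
$$\mathbb E_{P_0}[e^{ts};H\times H]\le e^{t\rho}\,\mu(H)^{1-\theta}\big(\mathbb E_Q[e^{p^2ts};H\times H]\big)^\theta.$$

*Proof.* Let
$$Z=\int_H\exp\big(p\sqrt t\langle W,g(v)\rangle-p^2t/2\big)\,d\mu(v).$$
Then $\|\mathbf 1_H\varphi_W\|_p^2=e^{(p-2)t}Z^{1+\theta}$. By (1) and hypercontractivity, the left side of the lemma is at most $e^{t\rho}\,\mathbb EZ^{1+\theta}$. Hölder's inequality gives $\mathbb EZ^{1+\theta}\le(\mathbb EZ)^{1-\theta}(\mathbb EZ^2)^\theta$. Finally, $\mathbb EZ=\mu(H)$ and $\mathbb EZ^2=\mathbb E_Q[e^{p^2ts};H\times H]$. ∎

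The hypothesis of the theorem says $p^2t\le\lambda$. Lemma A.4 and Jensen's inequality therefore give
$$\mathbb E_{P_0}e^{ts}\le e^{t\rho}D^{r(1-\rho^2)}.\tag{6}$$
With (2), this proves the upper bound in part 1. It also allows $\eta=e^{-t(1-\rho)}/a$ in Lemma A.3. Since $e^t=((1-\rho)N/4)^r$ in part 2, that part follows.

For the lower bound, let $u=(X_1,\dots,X_d)/\sqrt d$ and $g=u/\|u\|$. For both nuisance laws, $\mathbb E\|g-u\|^2\le\mathbb E(\|u\|^2-1)^2\le2/d$. Hence $\mathbb E_Ps\ge\rho-3/\sqrt d$. Also $D\le e^{\lambda^2/(2d)}$, since $g$ is uniform on the sphere or on the scaled cube. For all $b$ and $\alpha$, we obtain
$$J(g)\ge e^{t\rho-3t/\sqrt d}\big(\alpha e^\lambda+e^{\lambda^2/(2d)}\big)^{-r}.\tag{7}$$
Take $\alpha=0$ and let $d\to\infty$. ∎

### A.6 Proof of Theorem 5.2

The hypotheses give $2t\le\lambda$, $p^2<2$ and $\theta\ge1/2$. Define
$$x_1=\mathbb E_{P_1}K_t,\qquad x_0=e^{-t\rho}\,\mathbb E_{P_0}e^{ts},\qquad B=(\mathbb E_Qe^{2ts})^{1/2}\in[1,D^r].$$
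We first prove that, uniformly over encoders as $t\to\infty$,
$$x_1+x_0\le(1+o(1))B.\tag{8}$$

For a view $v$, let $n_R(v)$ be the probability that a fresh view of the same class is embedded within distance $R$ of $g(v)$. Set
$$R=\rho/4,\qquad q=e^{-t\rho/4},\qquad G=\{n_R\ge q\},\qquad H=G^c.$$
Write $\nu=\mu(H)$ and $\bar\nu=1-\nu$.

**Step 1: the label reward comes from $G$.** Let $H'=\{n_{R/2}<q\}$. Suppose a same-class pair has $V\in H$ and embedding distance at most $R/2$. The triangle inequality then puts both views in $H'$. At larger distances, $K_t\le e^{-tR^2/8}$. Hence
$$x_1\le\bar\nu+e^{-tR^2/8}+\mathbb E_{P_1}[K_t;H'\times H'].$$
Within each class, apply hypercontractivity to $f=\mathbf 1_{H'}\varphi_W$, followed by $\|f\|_p^2\le\|f\|_1^{2\theta}\|f\|_2^{2(1-\theta)}$. Averaging over $W$ and the class with Hölder's inequality gives
$$\mathbb E_{P_1}[K_t;H'\times H']\le\big(\mathbb E_Q[K_t\mathbf 1_{H'\times H'}\mid Y=Y']\big)^\theta\le\big(q+e^{-tR^2/8}\big)^\theta.$$
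Thus $x_1\le\bar\nu+o(1)$.

**Step 2: the nuisance reward comes from $H\times H$.** Under $P_0$, draw a fresh view $V''$ from the class of $V$. Then $(V'',V')\sim Q$. If $V\in G$, then $\|g(V'')-g(V)\|\le R$ with conditional probability at least $q$. Therefore
$$\mathbb E_{P_0}[e^{ts};V\in G]\le q^{-1}e^{tR}\,\mathbb E_Qe^{ts}\le e^{t\rho/2}B.$$
By symmetry, pairs outside $H\times H$ contribute $o(B)$ to $x_0$. This proves (8) when $\nu=0$.

For $\nu>0$, put
$$z=\big(\mathbb E_Q[e^{2ts}\mid H\times H]\big)^{1/2}\ge1,\qquad h=\nu^\theta z^{1-\rho^2}.$$
By Lemma A.4 and Jensen's inequality, $H\times H$ contributes at most $\nu h$ to $x_0$. It remains to show that $\bar\nu+\nu h\le B$.

**Step 3: the negative term bounds their sum.** The claim is immediate if $h\le1$. If $\nu=1$, then $h\le z=B$. So assume $h>1$ and $0<\nu<1$.

Let $m_H$ and $m_G$ be the norms of the conditional means of $\sqrt{2t}\,g$ on $H$ and $G$. Jensen's inequality on each block gives $m_H^2\le2\log z$ and
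$$B^2\ge\nu^2z^2+2\nu\bar\nu e^{-m_Hm_G}+\bar\nu^2(1+m_G^2).$$
Since $\rho\le1/3$, the tangent to $e^{-u}$ at $u=\log(1/\rho)$ shows that $e^{-u}\ge2\rho-\rho u\ge1-\theta-\rho u$. Also $2\nu\bar\nu\rho\,m_Hm_G\le\nu^2\rho^2m_H^2+\bar\nu^2m_G^2$. Hence
$$B^2\ge\nu^2(z^2-2\rho^2\log z)+2\nu\bar\nu(1-\theta)+\bar\nu^2.$$
Using $z\ge1$, and then Bernoulli's inequality with $2\theta\ge1$,
$$z^2-2\rho^2\log z\ge z^{2(1-\rho^2)}=h^2\nu^{-2\theta}\ge h^2(1+2\theta\bar\nu/\nu).$$
Finally, $\theta h^2+1-\theta\ge1+2\theta(h-1)\ge h$. So
$$B^2\ge\nu^2h^2+2\nu\bar\nu(\theta h^2+1-\theta)+\bar\nu^2\ge(\nu h+\bar\nu)^2.$$
This proves (8).

**Step 4: the transition.** Put $u_i=x_iD^{-r}$. By (2) and (8),
$$e^{-t\rho}J(g)\le\omega u_1+u_0,\qquad u_1+u_0\le1+o(1).$$
Lemma A.1 and (7) give $e^{-t\rho}\sup J\ge\max\{\omega,1\}-o(1)$. Together these prove the formula for the optimal value. Now let $g$ be asymptotically optimal.

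If $\omega>1$, then $u_1\to1$, so $x_1\to1$ and $D\to1$. Inequality (4) uses only (A1), and with $\mathcal V(g)\le3v$ it gives $\mathcal V(g)\to0$.

If $\omega<1$, then $u_0\to1$. By (6), $u_0\le D^{-r\rho^2}$, so $D\to1$ and $x_0\to1$. Put $T=e^{t(s-\rho)}$ and $k=2/p^2>1$. Lemma A.4 with $kt$ in place of $t$ gives $\mathbb E_{P_0}T^k\le B^{2\theta}\to1$. Since $\mathbb E_{P_0}T=x_0\to1$,
$$\mathbb E_{P_0}[T^k-1-k(T-1)]\to0.$$
The integrand is nonnegative, strictly convex, and zero only at $T=1$. Thus $T\to1$ in probability, and $\mathbb E_{P_0}s\to\rho$. Also $0\le\mathbb E_Qs\le\lambda^{-1}\log D\to0$. Inequality (3) applied to $P_0$, for which $b=0$, now gives $\mathcal V(g)\to1$.

In both cases $\mathbb E_Q\Psi(s)\le D-1\to0$, so $s\to0$ in probability under $Q$. ∎
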